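\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Short proofs for the Natural Greedy Algorithm]
{Short proofs of the convergence rates\\of the Natural Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Natural Greedy Algorithm (NGA) of Dereventsov and Webster builds reduced bases from norming functionals.
For a compact subset of the unit ball of a real Banach space, we give short proofs of their comparisons between the error of the NGA subspaces and the Kolmogorov widths.
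The direct estimate follows from one linear dependence and a telescoping sum.
The delayed estimate follows by measuring the heights of a parallelepiped in reverse order and then stretching it.
Both proofs give more than the original statements: the Banach--Mazur factor disappears from the direct estimate, and the factor that bounds the greedy projectors disappears from the delayed one.
For polynomially decaying widths, a second choice of stretching gives the stated rate without its logarithmic factor.
\end{abstract}

\maketitle

\section{Introduction}\label{section_introduction}

A reduced basis for a set $\cF$ in a Banach space $\cX$ is a short list of elements $f_0,\ldots,f_{n-1} \in \cF$ whose span $V_n$ comes close to all of $\cF$.
A rule for choosing this list is judged by comparing the error $\sigma_n = \sup_{f\in\cF} \dist(f,V_n)$ with the Kolmogorov widths $d_m$ of $\cF$.
Throughout, $\cX$ is real and $\cF$ is a nonempty compact subset of its unit ball.

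The classical rule, the Orthogonal Greedy Algorithm (OGA), adds an element farthest from the current subspace.
Outside of Hilbert spaces such distances are costly to evaluate.
The Natural Greedy Algorithm (NGA), introduced by Dereventsov and Webster in~\cite{DW}, maximizes instead the norm of a remainder $\cR_n f$ that depends linearly on $f$.
The main results of that paper (see~\cite[Section~3.3]{DW}) are the direct estimate
\begin{equation}\label{dw_direct}
	\sigma_n \le B^g_{n+1} \, \gamma_{2n+1} \, 2^{n+1} d_n
\end{equation}
and the delayed estimate
\begin{equation}\label{dw_delayed}
	\sigma_n \le \sqrt2 \, B^g_{n/2} \min_{0<m<n} \gamma_{n+m} \, d_m^{1-m/n}.
\end{equation}
Here $\gamma_n \ge 1$ measures how far the $n$-dimensional subspaces of $\cX$ are from being Euclidean, and $B_n^g \in [1,2^n]$ is a bound for the norms of the remainder operators.
These estimates are accompanied by rates for exponentially and polynomially decaying widths.
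The latter says that if $d_n \le A n^{-\alpha}$ and $\gamma_n \le C n^\mu$, with $\alpha > 0$ and $0 \le \mu \le \min\{\alpha,1/2\}$, then
\begin{equation}\label{dw_polynomial}
	\sigma_n \le B(\alpha,\mu,A,C) \, (\ln n)^{\min\{\alpha,1/2\}} \, n^{-\alpha+\mu}
	\ \text{ for } n \ge 2.
\end{equation}

The proof of~\eqref{dw_direct} in~\cite{DW} uses Hahn--Banach extensions, a biorthogonal system, an inductive bound on the inverse of a triangular matrix, a Euclidean renorming, and an annihilating functional.
The proof of~\eqref{dw_delayed} bounds the norms of the operators $\cR_k$, uses these bounds to control the diagonal of a Gram--Schmidt matrix, and then applies a matrix inequality of DeVore, Petrova, and Wojtaszczyk~\cite[Lemma~2.1]{DPW}.
For~\eqref{dw_polynomial} the reader is referred to the arguments of~\cite{Wo,Ng}.

We show that much less is needed.
For the direct estimate it is enough to apply the triangle inequality to one small linear combination of $f_0,\ldots,f_n$.
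For the delayed estimate we observe that each normalized remainder produced by the NGA lies at distance at least $1$ from the span of the \emph{later} ones.
Volume does not depend on the order of the edges, so the parallelepiped spanned by $f_0,\ldots,f_{n-1}$ has volume at least $\sigma_n^n$, however large the operators $\cR_k$ may be.
On the other hand, it can be stretched by about $1/d_m$ in $n-m$ directions while its edges stay within length $\sqrt2\,\gamma_{n+m}$.
Comparing the two facts gives~\eqref{dw_delayed} without the factor $B^g_{n/2}$.

Several ingredients come from earlier work.
The linear dependence of $n+1$ approximants underlies the direct estimate of Buffa et al.~\cite{BMPPT}.
Bounding a product of greedy errors by a determinant and Hadamard's inequality is the method of~\cite{DPW}, and Li and Siegel~\cite{LS} use volumes to compare this product with entropy numbers.
The Euclidean renorming is due to Wojtaszczyk~\cite{Wo}, and placing a dyadic family of subspaces in a single Euclidean structure is due to Nguyen~\cite{Ng}.
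The algebraic properties of the operators $\cR_k$ were found in~\cite{DW}; we reprove the ones we use.
The closest precedent for our lower bound on the volume is the work of Gilles~\cite{Gi} on pivoted LU, which corresponds to the NGA in the maximum norm.
He avoids growth factors by using the classical identity between a determinant and the product of its pivots, obtains rates in terms of singular values or smoothness, and announces an extension to Kolmogorov widths.

Section~\ref{section_oga} fixes the notation and recalls the estimates for the OGA.
Section~\ref{section_nga} describes the NGA and states our results, which are proved in Appendix~\ref{section_proofs}.

\section{The Orthogonal Greedy Algorithm}\label{section_oga}

For any sequence $f_0,f_1,\ldots$ selected from $\cF$ we write $V_0 = \{0\}$, $V_n = \spn\{f_0,\ldots,f_{n-1}\}$, and
\[
	\sigma_n = \sup_{f\in\cF} \dist(f,V_n),
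	\qquad
	d_n = \inf_{\dim X_n \le n} \, \sup_{f\in\cF} \dist(f,X_n),
\]
where $X_n$ runs over linear subspaces of $\cX$.
The errors $\sigma_n$ do not increase with $n$.
The OGA is the rule that selects $f_n$ with $\dist(f_n,V_n) = \sigma_n$.

Let $\gamma_N = \gamma_N(\cX)$ be the supremum of the Banach--Mazur distances $d(Y,\ell_2^{\dim Y})$ over the subspaces $Y \subset \cX$ of dimension at most $N$.
In other words, $\gamma_N$ is the least number for which every such $Y$ carries a Euclidean norm $|\cdot|$ with
\begin{equation}\label{e_norm}
	\n{y} \le |y| \le \gamma_N \n{y}
	\ \text{ for all } y \in Y.
\end{equation}
John's theorem~\cite{Jo} states that $\gamma_N \le \sqrt N$ in every Banach space.

In a Hilbert space, the first direct estimate for the OGA~\cite{BMPPT} was sharpened in~\cite{BCDDPW} to $\sigma_n \le 2^{n+1} d_n/\sqrt3$, and the delayed estimate $\sigma_n \le \sqrt2\,d_m^{1-m/n}$, $0<m<n$, was obtained in~\cite{DPW}.
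The technique of~\cite{Wo} leads to the Banach space versions, which are~\eqref{dw_direct} and~\eqref{dw_delayed} without the factors $B^g$ (see~\cite[Theorems~2.2 and~2.4]{DW}).
The rate~\eqref{dw_polynomial} for the OGA comes from~\cite{Wo,Ng}.
None of these estimates is used below.

\section{The Natural Greedy Algorithm}\label{section_nga}

A norming functional of a unit vector $g \in \cX$ is any $F \in \cX^*$ with $\n{F} = F(g) = 1$.

\begin{definition}[Natural Greedy Algorithm~\cite{DW}]
Let $\cR_0$ be the identity on $\cX$.
At step $k = 0,1,2,\ldots$ choose $f_k \in \cF$ that maximizes $\n{\cR_k f}$ and put
\[
	\tau_k = \n{\cR_k f_k},
	\qquad
	g_k = \tau_k^{-1} \cR_k f_k.
\]
Then choose a norming functional $F_k$ of $g_k$ and put
\[
	r_k x = x - F_k(x) \, g_k,
	\qquad
	\cR_{k+1} = r_k \cR_k.
\]
\end{definition}

\noindent
Our results hold for every choice of maximizers and norming functionals.
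If $\tau_k = 0$, then $\cF \subset V_k$ by~\eqref{prop_a} below; the algorithm stops and we set $\sigma_n = \tau_n = 0$ for $n \ge k$.

\subsection{Properties of the operators $\cR_k$}
We need three facts:
\begin{align}
	\label{prop_a}
	x - \cR_k x &\in V_k \quad\text{for all } x \in \cX,
	\\
	\label{prop_b}
	\cR_k f_j &= 0 \quad\text{for } j < k,
	\\
	\label{prop_c}
	F_k(g_j) &= 0 \quad\text{for } j > k.
\end{align}
The first follows by induction: if it holds for $k$, then $g_k \in V_{k+1}$, and $\cR_k x - \cR_{k+1} x$ is a multiple of $g_k$.
The second holds because $\cR_{j+1} f_j = \tau_j r_j g_j = 0$.
For the third, the ranges of the operators $\cR_j$ decrease with $j$, since $g_j$ lies in the range of $\cR_j$.
Hence for $j > k$ the vector $g_j$ lies in the range of $\cR_{k+1} = r_k\cR_k$, and $F_k \circ r_k = 0$.

From~\eqref{prop_a} we get $f_k - \tau_k g_k \in V_k$, so that $V_n = \spn\{g_0,\ldots,g_{n-1}\}$, and also
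\begin{equation}\label{sigma_tau}
	\sigma_n \le \sigma_k \le \tau_k
	\ \text{ for } k \le n.
\end{equation}

\subsection{Relations to volume}
Property~\eqref{prop_c} keeps each $g_k$ away from the span of its successors, and so the selected elements enclose a large volume.
We use this in the following form.

\begin{lemma}\label{lemma_volume}
Let $\sigma_{n-1} > 0$, and let $|\cdot|$ be a Euclidean norm on $V_n$ with $\n{\cdot} \le |\cdot|$.
Then every linear map $T : V_n \to V_n$ satisfies
\[
	\sigma_{n-1} \, |\det T|^{1/n} \le \max_{0 \le j < n} |T f_j|.
\]
\end{lemma}

\subsection{Convergence rate of the Natural Greedy Algorithm}
We first recall the constant in~\eqref{dw_direct} and~\eqref{dw_delayed}.
It is
\[
	B_s^g = \min\{(1+\nu)^s, \, C_g + 1\},
\]
where $C_g \in [1,\infty]$ is the basis constant of the sequence $\{g_k\}$, i.e., the supremum of the norms of its partial sum projectors, and $\nu \in (0,1]$ solves $1 + \nu = 2\nu\rho(1/\nu)$ for the modulus of smoothness
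\[
	\rho(u) = \sup_{\n{x}=\n{y}=1} \tfrac12 \big( \n{x+uy} + \n{x-uy} \big) - 1.
\]

\begin{theorem}\label{theorem_direct}
Let $\cF$ be a compact subset of the unit ball of $\cX$.
If the NGA has $\sigma_n > 0$, then
\[
	\sigma_n \le (2^{n+1} - 1) \, \Lambda_n \, d_n,
	\ \text{ where }\
	\Lambda_n = \max_{0 \le k \le n} \n{\cR_k|_{V_{n+1}}}.
\]
Moreover, $\Lambda_n \le B_n^g$.
\end{theorem}

\begin{theorem}\label{theorem_delayed}
Let $\cF$ be a compact subset of the unit ball of $\cX$.
Then for all $0 < m < n$ the errors of the NGA satisfy
\[
	\sigma_n \le \sigma_{n-1} \le \sqrt2 \, \gamma_{n+m} \, d_m^{1-m/n}.
\]
\end{theorem}

\noindent
Since $\gamma_{2n+1} \ge 1$, and $B_s^g \ge 1$ is non-decreasing in $s$, these theorems contain~\eqref{dw_direct} and~\eqref{dw_delayed}.
We turn to widths with a prescribed decay.

\begin{theorem}\label{theorem_special}
Let $\cF$ be a compact subset of the unit ball of $\cX$, and let $\alpha,a,A > 0$.
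The errors of the NGA have the following properties for $n \ge 1$.
\begin{enumerate}
	\item If $d_m \le A \exp(-a m^\alpha)$ for all $m \ge 1$, then
	\[
		\sigma_n \le \sqrt{2A} \, \gamma_{3\lceil n/2 \rceil} \exp(-b n^\alpha),
		\qquad b = 2^{-(\alpha+1)} a.
	\]
	If $b$ is replaced with any $b' \in (0,b)$, then $\gamma_{3\lceil n/2 \rceil}$ can be replaced with a constant depending only on $\alpha,a,b'$, and with $1$ for all large $n$.
	\item If $d_m \le A m^{-\alpha}$ for all $m \ge 1$, then
	\[
		\sigma_n \le e^{\alpha+1} (1 + 2^{\alpha+3} A) \, \gamma_{3n} \, n^{-\alpha}.
	\]
\end{enumerate}
\end{theorem}

\noindent
The first part is the exponential rate of~\cite{DW}, which is written there with the index $3n/2$ and proved for even $n$, now without the factor $B^g_{n/2}$.
When $\gamma_n \le C n^\mu$, the second part gives~\eqref{dw_polynomial} without the logarithm.

\begin{remark}
The constant $2^{n+1} - 1$ in Theorem~\ref{theorem_direct} is attained on the columns of a classical ill-conditioned triangular matrix.
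In $\ell_\infty^{n+1}$ let $\cF$ consist of the vectors $f_j = e_j - \sum_{i<j} e_i$, $0 \le j \le n$.
The NGA may select them in this order, with $g_k = e_k$ and with $\cR_k$ erasing the first $k$ coordinates.
Then $\sigma_n = \Lambda_n = 1$.
The functional $\psi(x) = \sum_{i=0}^n 2^i x_i$ has norm $2^{n+1} - 1$ and equals $1$ on $\cF$, so its kernel shows that $d_n \le (2^{n+1} - 1)^{-1}$.
\end{remark}

\subsection{Comments on related algorithms}
The three theorems also hold for the OGA, with $1$ in place of $\Lambda_n$.
In the proof of the direct estimate one reads $\dist(\cdot,V_k)$ for $\n{\cR_k(\cdot)}$ and $\sigma_k$ for $\tau_k$.
In the proof of Lemma~\ref{lemma_volume} one takes the heights of $f_0,\ldots,f_{n-1}$ in their original order; they are at least $\sigma_0,\ldots,\sigma_{n-1}$.

The weak NGA requires only that $\n{\cR_k f_k} \ge t \sup_{f\in\cF} \n{\cR_k f}$ for a fixed $t \in (0,1]$.
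Then $\n{\cR_k f_k} \ge t\sigma_k$, and so Lemma~\ref{lemma_volume} and Theorems~\ref{theorem_delayed} and~\ref{theorem_special} hold with their upper bounds divided by $t$.

Finally, the NGA in $C(\Omega)$, with $\Omega$ compact and with signed point evaluations as norming functionals, is the empirical interpolation method of~\cite{BMNP}, and $\tau_k$ is its interpolation error (see~\cite[Section~4]{DW}).
The proof of Lemma~\ref{lemma_volume} remains valid with $\min_{k<n} \tau_k$ in place of $\sigma_{n-1}$.
Therefore $d_n = O(n^{-\alpha})$ implies $\min_{k<n} \tau_k = O(n^{1/2-\alpha})$, which is the exponent found in~\cite{Gi} under H\"older conditions on an interval.
We do not claim this bound for the last error $\tau_n$, whose estimates in~\cite{MMT,Li} involve Lebesgue constants.

\appendix

\section{Proofs of main results}\label{section_proofs}

An upper bound for an error that vanishes needs no proof, so we assume in each argument that the error being estimated is positive.

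\subsubsection*{The volume inequality}
For $n$ vectors in an $n$-dimensional Euclidean space, let $\vol$ be the absolute value of their determinant in an orthonormal basis.
In whatever order the vectors are listed, $\vol$ is the product of their heights, i.e., of the distances from each vector to the span of those listed before it.
In particular, it is at most the product of their lengths (Hadamard's inequality).

\begin{proof}[Proof of Lemma~\ref{lemma_volume}]
If $y \in \spn\{g_{k+1},\ldots,g_{n-1}\}$, then by~\eqref{prop_c}
\[
	|g_k - y| \ge \n{g_k - y} \ge F_k(g_k - y) = 1.
\]
Thus all heights of the list $g_{n-1},\ldots,g_0$ are at least $1$, so $\dim V_n = n$ and $\vol(g_0,\ldots,g_{n-1}) \ge 1$.
Since $f_k - \tau_k g_k \in \spn\{g_0,\ldots,g_{k-1}\}$, we obtain from~\eqref{sigma_tau}
\[
	\vol(f_0,\ldots,f_{n-1})
	= \tau_0 \cdots \tau_{n-1} \vol(g_0,\ldots,g_{n-1})
	\ge \sigma_{n-1}^n.
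\]
Hence $\sigma_{n-1}^n \, |\det T| \le \vol(Tf_0,\ldots,Tf_{n-1}) \le |Tf_0| \cdots |Tf_{n-1}|$.
\end{proof}

\subsubsection*{The direct estimate}
This proof uses neither volumes nor a Euclidean norm.

\begin{proof}[Proof of Theorem~\ref{theorem_direct}]
Fix $\delta > d_n$ and take $h_0,\ldots,h_n$ in a subspace of dimension at most $n$ with $\n{f_j - h_j} \le \delta$.
There is a linear relation $\sum_{j=0}^n c_j h_j = 0$ with $\sum_{j=0}^n |c_j| = 1$, and then $x = \sum_{j=0}^n c_j f_j$ has norm at most $\delta$.
Put $s_k = \sum_{j=k}^n |c_j|$, so that $s_0 = 1$ and $s_{n+1} = 0$.
The number $\n{\cR_k f_j}$ is $0$ for $j < k$, is $\tau_k$ for $j = k$, and is at most $\tau_k$ for $j > k$.
Therefore, for $0 \le k \le n$,
\[
	\Lambda_n \delta \ge \n{\cR_k x}
	\ge \tau_k \big( |c_k| - s_{k+1} \big)
	= \tau_k (s_k - 2 s_{k+1}).
\]
As $\tau_k \ge \sigma_n$, we get
\[
	1 = \sum_{k=0}^n 2^k (s_k - 2 s_{k+1})
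	\le (2^{n+1} - 1) \, \frac{\Lambda_n \delta}{\sigma_n},
\]
and letting $\delta \to d_n$ proves the estimate.

The bound $\Lambda_n \le B_n^g$ is due to~\cite{DW} and serves only to match their constant; we include its proof for completeness.
By~\eqref{prop_b} and~\eqref{prop_c}, $\cR_k$ annihilates $g_j$ for $j < k$ and fixes it for $j \ge k$, so $\Lambda_n \le C_g + 1$.
It remains to check that $\n{r_k} \le 1 + \nu$.
Let $\n{y} = 1$, with the sign chosen so that $t = F_k(y) \ge 0$.
If $t \le \nu$, then $\n{y - t g_k} \le 1 + \nu$.
If $t > \nu$, then $\n{y + t g_k} \ge F_k(y + t g_k) = 2t$ and the definition of $\rho$ give
\[
	\n{y - t g_k} \le 2t \rho(1/t) \le 2\nu \rho(1/\nu) = 1 + \nu,
\]
where the second inequality holds because $\rho$ is convex and $\rho(0) = 0$.
\end{proof}

\subsubsection*{The delayed estimate}
We stretch the directions in which all of $\cF$ is thin.

\begin{proof}[Proof of Theorem~\ref{theorem_delayed}]
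Fix $\delta > d_m$ and a subspace $X_m$ of dimension at most $m$ with $\dist(f,X_m) \le \delta$ for all $f \in \cF$.
Equip $V_n + X_m$ with a Euclidean norm as in~\eqref{e_norm}, with the constant $\gamma = \gamma_{n+m}$.
Orthogonality to $X_m$ imposes at most $m$ linear conditions, so $V_n$ has a subspace of dimension $n - m$ orthogonal to $X_m$.
Let $P$ be the orthogonal projector onto it.
Since $P$ vanishes on $X_m$,
\begin{equation}\label{thin}
	|P f_j| \le \min_{h \in X_m} |f_j - h| \le \gamma\delta
	\ \text{ for } j < n.
\end{equation}
The map $T = (I - P) + \delta^{-1} P$ on $V_n$ has determinant $\delta^{m-n}$, and
\[
	|T f_j|^2 = |(I - P) f_j|^2 + \delta^{-2} |P f_j|^2 \le 2\gamma^2.
\]
Lemma~\ref{lemma_volume} gives $\sigma_{n-1} \le \sqrt2 \, \gamma \, \delta^{1-m/n}$, and we let $\delta \to d_m$.
\end{proof}

\subsubsection*{The special rates}
For polynomial decay we stretch on all dyadic scales at once.

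\begin{proof}[Proof of Theorem~\ref{theorem_special}]
(1) With $m = \lceil n/2 \rceil$, Theorem~\ref{theorem_delayed} gives
\[
	\sigma_n \le \sigma_{2m-1} \le \sqrt2 \, \gamma_{3m} \sqrt{d_m}
	\le \sqrt{2A} \, \gamma_{3m} \exp(-b n^\alpha).
\]
The last assertion follows from $\gamma_{3m} \le \sqrt{3n}$ and $\sqrt{3n} \, \exp(-(b-b') n^\alpha) \to 0$.

(2) Let $m$ run over the powers of two $1,2,4,\ldots$ that are less than $n$; their sum is less than $2n$.
For each of them take a subspace $X_m$ of dimension at most $m$ with $\dist(f,X_m) \le 2A m^{-\alpha}$ for all $f \in \cF$.
Equip $V_n + \sum_m X_m$ with a Euclidean norm as in~\eqref{e_norm}, with the constant $\gamma = \gamma_{3n}$.
Let $P_m$ be the orthogonal projector onto an $(n-m)$-dimensional subspace of $V_n$ orthogonal to $X_m$, and define on $V_n$
\[
	T = I + \sum_m (2m)^{\alpha+1} P_m.
\]
As in~\eqref{thin}, we have $|P_m f_j| \le 2A\gamma m^{-\alpha}$ for $j < n$, and so
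\[
	|T f_j| \le \gamma + 2^{\alpha+2} A \gamma \sum_m m
	\le (1 + 2^{\alpha+3} A) \, \gamma \, n.
\]
The map $T$ is self-adjoint, with eigenvalues $1 \le \lambda_1 \le \ldots \le \lambda_n$.
Given $2 \le i \le n$, take the power of two with $m < i \le 2m$.
The range of $P_m$ has codimension $m$ in $V_n$, so it contains a vector $x$ with $|x| = 1$ from the span of the first $i$ eigenvectors.
Thus
\[
	\lambda_i \ge \langle Tx, x \rangle \ge (2m)^{\alpha+1} \ge i^{\alpha+1}.
\]
Consequently $(\det T)^{1/n} \ge (n!)^{(\alpha+1)/n} \ge (n/e)^{\alpha+1}$, and Lemma~\ref{lemma_volume} gives
\[
	\sigma_n \le \sigma_{n-1} \le e^{\alpha+1} (1 + 2^{\alpha+3} A) \, \gamma \, n^{-\alpha}.
	\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMNP}
M.~Barrault, Y.~Maday, N.~C. Nguyen, and A.~T. Patera.
An `empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations.
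\emph{C. R. Math. Acad. Sci. Paris}, 339:667--672, 2004.

\bibitem{BCDDPW}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Convergence rates for greedy algorithms in reduced basis methods.
\emph{SIAM J. Math. Anal.}, 43:1457--1472, 2011.

\bibitem{BMPPT}
A.~Buffa, Y.~Maday, A.~T. Patera, C.~Prud'homme, and G.~Turinici.
A priori convergence of the greedy algorithm for the parametrized reduced basis method.
\emph{ESAIM Math. Model. Numer. Anal.}, 46:595--603, 2012.

\bibitem{DW}
A.~Dereventsov and C.~G. Webster.
The Natural Greedy Algorithm for reduced bases in Banach spaces.
arXiv:1905.06448, 2019.

\bibitem{DPW}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Greedy algorithms for reduced bases in Banach spaces.
\emph{Constr. Approx.}, 37:455--466, 2013.

\bibitem{Gi}
M.~A. Gilles.
Convergence rates for pivoted QR and LU.
arXiv:2607.26863, 2026.

\bibitem{Jo}
F.~John.
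Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, New York, 1948.

\bibitem{Li}
Y.~Li.
A new analysis of empirical interpolation methods and Chebyshev greedy algorithms.
arXiv:2401.13985, 2024.

\bibitem{LS}
Y.~Li and J.~W. Siegel.
Entropy-based convergence rates of greedy algorithms.
arXiv:2304.13332, 2023.

\bibitem{MMT}
Y.~Maday, O.~Mula, and G.~Turinici.
Convergence analysis of the Generalized Empirical Interpolation Method.
\emph{SIAM J. Numer. Anal.}, 54:1713--1731, 2016.

\bibitem{Ng}
V.~K. Nguyen.
Greedy algorithms and Kolmogorov widths in Banach spaces.
arXiv:1804.03935, 2018.

\bibitem{Wo}
P.~Wojtaszczyk.
On greedy algorithm approximating Kolmogorov widths in Banach spaces.
\emph{J. Math. Anal. Appl.}, 424:685--695, 2015.

\end{thebibliography}
\end{document}
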